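# How Much Can Adaptive Re-Planning Save? Sharp Limits for Linear–Quadratic Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive replanning rules such as AdaReP accelerate model predictive control (MPC) by executing a cached plan open loop until an online test rejects it. We determine how many plans any such rule can save, at equal expected regret, over a timetable fixed in advance. The setting is linear dynamics, quadratic costs and independent Gaussian prediction errors, in any dimension. If a controller with any trigger and any planner plans on a fraction $p$ of the steps, then standard MPC on a timetable does at least as well with a fraction $\psi(p)$, up to rounding. Here $\psi(p)$ is the share of a normal variable's variance carried by its most extreme outcomes of total probability $p$. This function cannot be lowered at any $p$, and the largest saving with prediction horizon $k$ is a factor $(2+o(1))\ln k$. We also classify time-invariant systems as $p\to0$. If errors die out, the saving is asymptotic to $2\ln(1/p)$ divided by the stable rank of a Hankel matrix. If they persist or grow polynomially, it is asymptotically at most $3$. If they grow exponentially, it tends to $1$.

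## 1 Introduction

Planning with a learned world model is expensive, so it pays to reuse plans. AdaReP (Cheng et al., 2026) reuses a plan until the state deviates from it by more than an adaptive threshold. Its stated objective is to minimize model queries while keeping regret within a given tolerance of every-step MPC. The accompanying analysis, built on Lin et al. (2022), bounds the regret of fixed-period, fixed-threshold and adaptive rules from above. It leaves open how small the number of plans can be, and hence how far a better trigger could go.

We answer this question for linear–quadratic problems with Gaussian errors. The **key idea** is to follow the error in one future action as its execution time approaches. Between replans this error is a Gaussian random walk, whatever the planner does. A replan may move the walk anywhere, but an event of probability $p$ can remove only a limited share of its variance. A timetable can remove the same share without observing the state.

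The closest earlier work is in event-triggered control. Åström & Bernhardsson (2002) found a factor of three between threshold and periodic sampling of a scalar integrator, and Thelander Andrén et al. (2017) treated multidimensional integrators. Hajek et al. (2008) and Lipsa & Martins (2011) used majorization to prove that thresholds are optimal for symmetric random walks and scalar systems. Our Lemma A.2 begins with an elementary form of their comparison. Cogill et al. (2007) approximate a weighted sum of estimation error and communication within a factor of six. Antunes & Hespanha (2023) show, under a technical assumption, that triggering cannot improve both the rate and the worst-case gain of periodic control. Empirically, Zhang et al. (2026) found no clear success advantage for replanning triggers over schedules borrowed from other episodes. None of these works gives the sharp saving at equal expected cost over all linear systems.

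We make three contributions, all for the model of Section 2:

- We find the exact worst-case exchange rate between adaptive and scheduled plans, allowing time-varying dynamics and arbitrary planners (Theorem 3.1).
- We show that time-invariant systems fall into three regimes, and give the leading constant for every stable system (Theorem 3.2).
- We prove that the integrator's factor of three is extremal among time-invariant systems in which the effect of an error does not decrease with age (Theorem 3.3).

## 2 Preliminaries

**Model Predictive Control.** From a given state $x_0$, the system and cost are
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad \mathrm{cost}=\sum_{t<T}(x_t^\top Q_tx_t+u_t^\top R_tu_t)+x_T^\top Q_Tx_T,$$
with $Q_t\succeq0$ and $R_t\succ0$. The world model is this system without $w_t$. The prediction errors $w_t\sim\mathcal N(0,\Sigma_t)$ are independent, and $\Sigma_t$ may be singular. Put $P_T=Q_T$ and
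$$W_t=R_t+B_t^\top P_{t+1}B_t,\quad K_t=W_t^{-1}B_t^\top P_{t+1}A_t,\quad P_t=Q_t+A_t^\top P_{t+1}A_t-K_t^\top W_tK_t.$$
The *nominal planner* returns the actions $-K_\tau y_\tau$ along the model's optimal trajectory $y$ from the current state. This is the usual MPC plan when the terminal cost is the model's cost-to-go. The controller $\mathsf{MPC}^m$ calls this planner every $m$ steps.

**Definition 2.1** (Controllers). *A controller stores one action for each remaining time and always executes the stored action. It plans, meaning that it overwrites this cache, at time $0$ and at later times of its choice. The decision at time $r$ and the new cache may be any measurable functions of $w_0,\dots,w_{r-1}$ and an independent random seed. These variables generate the σ-field $\mathcal F_r$.*

*A controller has horizon $k$ if it plans at least once in every $k$ consecutive steps. A timetable is a controller that calls the nominal planner at a deterministic set of times.*

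The definition covers fixed thresholds, AdaReP with any window or features, and learned triggers. It also covers planners designed jointly with the trigger. No horizon is imposed unless one is stated.

**Measuring Control Performance.** Regret is cost minus the clairvoyant optimal cost. The standard completion of squares gives the *excess regret*
$$\mathcal E(\mathsf{ALG}):=\mathbb E\,\mathrm{Regret}(\mathsf{ALG})-\mathbb E\,\mathrm{Regret}(\mathsf{MPC}^1)=\sum_{t<T}\mathbb E\|W_t^{1/2}(u_t+K_tx_t)\|^2.\tag{1}$$
This is the expectation of the quantity that AdaReP's objective constrains.

**Measuring Computation Efficiency.** As in AdaReP's accounting, every plan costs the same number of model queries. Let $p_r$ be the probability of planning at time $r$, so $p_0=1$. The *rate* of a controller is $p=T^{-1}\sum_{r<T}p_r$.

## 3 Methodology

### 3.1 Theoretical Analysis

Let $Z$ be standard normal with density $\varphi$, and define $q(p)$ by $\mathbb P(|Z|>q(p))=p$. Set
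$$\psi(p)=\mathbb E[Z^2;|Z|>q(p)]=p+2q(p)\varphi(q(p))=\int_0^\infty\min\{p,\mathbb P(Z^2>z)\}\,dz.\tag{2}$$
This function is increasing and concave, with $\psi(0)=0$ and $\psi(1)=1$. Standard normal tail estimates give $p\le\psi(p)\le2p\ln(e/p)$, and $\psi(p)\sim2p\ln(1/p)$ as $p\to0$.

Table 1 summarizes the results. The supporting lemmas are in Appendix A and the proofs are in Appendix B.

*Table 1: Largest factor by which adaptation reduces the number of plans, relative to timetables at equal expected regret, as $T\to\infty$. The last three rows concern a fixed time-invariant system as $p\to0$.*

| Setting | Reference | Saving |
|---|---|---|
| All systems, rate $p$ | Theorem 3.1 | exactly $\psi(p)/p$ |
| All systems, horizon $k$ | Theorem 3.1 | $(2+o(1))\ln k$ |
| Errors die out | Theorem 3.2(a) | $(2+o(1))\ln(1/p)/\mathrm{srank}(\mathcal H)$ |
| Errors persist or grow polynomially | Theorem 3.2(b) | at most $3+o(1)$ |
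| Errors grow exponentially | Theorem 3.2(c) | $1+O(p\ln(1/p))$ |

**Theorem 3.1** (Exact Exchange Rate).

*(a) For every problem in Section 2 and every controller of rate $p$, some timetable with at most $\lceil T\psi(p)\rceil$ plans has no larger expected regret. If the controller has horizon $k$, the timetable can be chosen with horizon $k$, and it uses at most $\lceil(2\ln k+2)pT\rceil$ plans.*

*(b) For all $p,\delta\in(0,1)$ there are a scalar time-invariant problem and a controller whose rate tends to $p$ such that, for large $T$, every timetable with no larger expected regret has at least $(1-\delta)\psi(p)T$ plans. There are also examples of horizon $k$ in which a timetable needs $(2-o(1))\ln k$ times as many plans, as $k\to\infty$.*

Now suppose that $A,B,Q,R,\Sigma$ are constant and that $Q_T$ solves the algebraic Riccati equation, so that $K$ and $W$ are constant. We call such a problem *time-invariant*. Write $w_t=D\eta_t$, with $D$ of full column rank and $\eta_t$ standard Gaussian. The effect on the action of an error of age $i\ge1$ is described by
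$$G_i=W^{1/2}KA^{i-1}D,\qquad g_i=\|G_i\|_F^2,\qquad v(\ell)=\sum_{i=1}^{\ell}g_i.$$
We assume that some $G_i$ is nonzero, since otherwise one plan suffices.

Let $J^*(p)$ be the infimum of $\liminf_T\mathcal E/T$ over sequences of controllers whose rates have limit superior at most $p$. By Lemma A.1, the corresponding value for timetables of rate $\kappa$ is
$$J(\kappa)=\sum_{i\ge1}g_i(1-\kappa i)_+.$$
In particular, $J(1/m)=m^{-1}\sum_{\ell<m}v(\ell)$ is attained by $\mathsf{MPC}^m$. The optimality of even spacing is known (Antunes & Hespanha, 2024). The *saving* is
$$\Gamma(p)=p^{-1}\min\{\kappa\in[0,1]:J(\kappa)\le J^*(p)\}.$$

**Theorem 3.2** (Three Regimes). *Fix a time-invariant problem, put $\rho=\limsup_i\|G_i\|^{1/i}$, and let $p\to0$.*

*(a) If $\rho<1$, then*
$$\Gamma(p)\sim\frac{2\ln(1/p)}{\mathrm{srank}(\mathcal H)},$$
*where $\mathcal H=(G_{i+j-1})_{i,j\ge1}$ is the block Hankel matrix and $\mathrm{srank}(\mathcal H)=\|\mathcal H\|_F^2/\|\mathcal H\|^2$.*

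*(b) If $\rho=1$, then $\limsup\Gamma(p)\le3$. For the scalar integrator, $\Gamma(p)\to3$.*

*(c) If $\rho>1$, then $\Gamma(p)=1+O(p\ln(1/p))$.*

The factor of three also has a non-asymptotic form.

**Theorem 3.3** (Factor Three). *Consider a time-invariant problem with $g_1\le g_2\le\cdots$, as holds for example when $A\Sigma A^\top\succeq\Sigma$. For all $T,m\ge1$, every controller of rate at most $1/(3(m+1))$ has expected regret at least that of $\mathsf{MPC}^m$. The constant $3$ cannot be reduced.*

### 3.2 From an Adaptive Rule to a Timetable

The timetable in Theorem 3.1 comes from systematic sampling (Madow, 1949), applied with $\kappa_r=\psi(p_r)$.

---

**Algorithm 1** Systematic Timetable

**Require:** $\kappa_1,\dots,\kappa_{T-1}\in[0,1]$

1. Draw $U$ uniformly from $[0,1)$. Put $c_0=0$ and $c_r=\kappa_1+\dots+\kappa_r$.
2. Call the nominal planner at time $0$.
3. Call it at time $r\ge1$ exactly when $(c_{r-1},c_r]$ meets $U+\mathbb Z$.

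---

The probability of making no plan at times $s,\dots,t$, for $s\ge1$, is
$$\Big(1-\sum_{r=s}^t\kappa_r\Big)_+.\tag{3}$$
Thus the construction attains the union bound on all intervals simultaneously.

## 4 Analysis and Discussions

**Gaussian errors leave limited room for better triggers.** At rates $1/5$, $1/10$ and $1/100$, the largest savings over timetables are about $3.25$, $4.39$ and $8.45$. Theorem 3.1 also bounds the optimum of AdaReP's objective from below. If a timetable needs $N$ plans to meet a tolerance on expected regret, then every controller needs rate at least $\psi^{-1}((N-1)/T)$.

**Adaptation cannot remove exponential sensitivity.** AdaReP's fixed-period bound contains a multi-step Lipschitz factor $L_*^2$, which can be exponential in $m$. No such factor appears in its adaptive bound. Nevertheless, inequality (12) below gives
$$J^*(1/m)\ge\frac{\pi}{6m^3}\,v(m-1).$$
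For a scalar system with $|A|>1$, this is of order $|A|^{2m}/m^3$. Every rule with the same long-run budget pays the exponential factor.

**Heavy tails permit polynomial savings.** The logarithm in Theorem 3.1 comes from the Gaussian tail.

**Proposition 4.1.** *Suppose instead that the $w_t$ are independent and that each linear functional $X$ of each $w_t$ is symmetric and unimodal, with $\mathbb EX^4\le\beta(\mathbb EX^2)^2<\infty$ for a fixed $\beta\ge3$. Then every controller of rate $p$ is matched in expected regret by a timetable with at most $\lceil T\sqrt{\beta p}\rceil$ plans. For each $\beta>3$ there are scalar examples, depending on $p$, with $\Gamma(p)\ge(1-o(1))\sqrt{(\beta/3-1)/p}$ as $p\to0$.*

**The bound survives changing error levels, if the schedule may follow them.** AdaReP is partly motivated by prediction quality that varies during an episode.

**Proposition 4.2.** *Suppose the $\Sigma_t$ are random and integrable, and the $w_t$ are independent $\mathcal N(0,\Sigma_t)$ given the whole sequence $\Sigma$. Let $\Sigma_r$ be revealed at time $r$. Then every controller of rate $p$ is matched in expected regret by nominal planning at rate at most $\psi(p)$, with a trigger that reads only the revealed covariances and a random seed.*

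## 5 Conclusion

For linear–quadratic control with independent Gaussian errors, $\psi$ gives the exact worst-case value of choosing replanning times online. For a fixed time-invariant system, the saving is unbounded as $p\to0$ only when errors die out, and the advantage disappears when they grow exponentially. This suggests comparing adaptive rules with optimized timetables as well as fixed periods. A saving above $\psi(p)/p$ must come from a departure from this model.

## A Theoretical Analysis

### A.1 The Error in One Future Action

Fix $t<T$. For $r\le t$, let $\hat u_{\cdot|r}$ be the cache after the decision at time $r$. Let $\hat x_{t|r}$ be the model's prediction of $x_t$ from $x_r$ under that cache. Define
$$M_r=W_t^{1/2}(\hat u_{t|r}+K_t\hat x_{t|r}),\qquad \zeta_r=W_t^{1/2}K_tA_{t-1}\cdots A_rw_{r-1},$$
where an empty product is the identity. The $t$-th term of (1) is $\mathbb E\|M_t\|^2$.

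**Lemma A.1** (Action Error Walk). *If no plan is made at time $r$, then $M_r=M_{r-1}+\zeta_r$. If a nominal plan is made, then $M_r=0$. Consequently, a timetable satisfies*
$$\mathbb E\|M_t\|^2=\sum_{s=1}^t\mathbb E\|\zeta_s\|^2\,\mathbf 1\{\text{no plan at }s,\dots,t\}.\tag{4}$$
*In a time-invariant problem, a timetable with $N$ plans has $\mathcal E/T\ge J(N/T)$. The value $J(\kappa)$ is attained in the limit by timetables whose rates tend to $\kappa$.*

**Lemma A.2** (Reset Inequality). *Let $M_0,\dots,M_t$ be any real adapted process. Let $\zeta_r$ be centered Gaussian, $\mathcal F_r$-measurable and independent of $\mathcal F_{r-1}$. If $\mathbb P(M_r\ne M_{r-1}+\zeta_r)\le p_r$ for each $r\ge1$, then*
$$\mathbb EM_t^2\ge\sum_{s=1}^t\mathbb E\zeta_s^2\,\Big(1-\sum_{r=s}^t\psi(p_r)\Big)_+.\tag{5}$$

### A.2 Persistent Errors

Define
$$\gamma(u)=\frac8{\pi^2}\sum_{n\ge1\text{ odd}}n^{-2}e^{-n^2\pi^2u/2}.$$
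This function is positive, decreasing and convex, with $\gamma(0)=1$ and $\int_0^\infty\gamma=1/6$.

**Lemma A.3** (Potential). *In every dimension there is a bounded continuous function $F(x,u)$, for $u\ge0$, such that:*

1. *$F(x,0)\le\|x\|^2$;*
2. *$F(x,u)\ge1/3-\gamma(u)$ and $|F(x,u)-F(x',u)|\le\gamma(u)$;*
3. *$\mathbb EF(x+\zeta,u)\ge F(x,u+\mathbb E\|\zeta\|^2)$ for every centered Gaussian vector $\zeta$.*

**Lemma A.4** (Convex Minorants). *In a time-invariant problem, let $f$ be convex and nondecreasing on $\{0,1,\dots\}$, with $0\le f\le v$. Every controller of rate $p\le1/(3(m+1))$ satisfies*
$$\mathcal E/T\ge\bar f:=m^{-1}\sum_{\ell<m}f(\ell).$$

### A.3 Decaying Errors

Consider a time-invariant problem with $\rho<1$. Put $v_\infty=\sum_ig_i$, and let $\mathcal H_j$ be the $j$-th block column of $\mathcal H$. Then $\|\mathcal H_1\|_F^2=v_\infty$ and $\|\mathcal H\|_F^2=\sum_iig_i$. Let $s(t)$ be the last planning time up to and including $t$, and set
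$$n_t=\sum_{j=1}^{t-s(t)}G_j\eta_{t-j},\qquad X_t=\sum_{j=1}^{t-s(t-1)}\mathcal H_j\eta_{t-j}.$$

**Lemma A.5** (Energy Balance). *Every controller satisfies*
$$\sum_{t<T}\mathbb E\|n_t\|^2=Tv_\infty-\sum_{t=1}^{T-1}\mathbb E[\|X_t\|^2;\text{plan at }t]-\mathbb E\|X_T\|^2.\tag{6}$$
*With the nominal planner, the left side equals $\mathcal E$. With any planner, it is at most $\mathcal E+C_0pT$, where $C_0=(\sum_i\sqrt i\,\|G_i\|)^2$.*

## B Technical Proofs

### B.1 The Comparison with Timetables

*Proof of Lemma A.1.* If the cache is unchanged at time $r$, the two rollouts use the same actions and differ by $w_{r-1}$ at time $r$. This gives the increment $\zeta_r$. A nominal plan has $\hat u_{t|r}=-K_t\hat x_{t|r}$, so $M_r=0$. Independence now gives (4).

In a time-invariant problem, $\mathbb E\|\zeta_s\|^2=g_{t-s+1}$. Each plan, including the first, removes the term $g_i$ for at most $i$ values of $t$. Hence $\mathcal E\ge\sum_ig_i(T-iN)_+$.

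Conversely, Algorithm 1 with all $\kappa_r=\kappa$ makes $\kappa T+O(1)$ plans. By (3) and (4), its excess regret averaged over $U$ is at most $TJ(\kappa)$. Some value of $U$ does at least as well. ∎

*Proof of Lemma A.2.* Write $X\preceq Y$ if $\mathbb P(|X|>x)\le\mathbb P(|Y|>x)$ for all $x\ge0$. For symmetric unimodal $\zeta$, the probability $\mathbb P(|y+\zeta|>x)$ is a nondecreasing function of $|y|$. Therefore adding an independent copy of $\zeta$ to each side preserves $\preceq$.

Let $a\ge1$ be the least index with $\sum_{r=a}^t\psi(p_r)\le1$. It exists because $\psi\le1$. On a separate space carrying copies of the $\zeta_r$, define
$$N_{a-1}=0,\qquad N_r^-=N_{r-1}+\zeta_r,\qquad N_r=N_r^-\mathbf 1_{E_r^c}.$$
Here $E_r$ is an event of probability $p_r$ on which $|N_r^-|$ is largest, with ties broken by independent randomization.

First, $N_r\preceq M_r$. This is clear for $r=a-1$. Inductively,
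$$\begin{aligned}\mathbb P(|M_r|>x)&\ge\big(\mathbb P(|M_{r-1}+\zeta_r|>x)-p_r\big)_+\\&\ge\big(\mathbb P(|N_r^-|>x)-p_r\big)_+=\mathbb P(|N_r|>x).\end{aligned}$$

Second, $N_r^-\preceq S_r:=\zeta_a+\dots+\zeta_r$. This follows by induction from $|N_r|\le|N_r^-|$. Since $S_r$ is Gaussian, (2) gives
$$\mathbb E[(N_r^-)^2;E_r]\le\int_0^\infty\min\{p_r,\mathbb P(S_r^2>z)\}\,dz=\psi(p_r)\,\mathbb ES_r^2.\tag{7}$$
It follows that
$$\mathbb EN_r^2\ge\mathbb EN_{r-1}^2+\mathbb E\zeta_r^2-\psi(p_r)\sum_{s=a}^r\mathbb E\zeta_s^2.$$
Summing over $r$ yields
$$\mathbb EM_t^2\ge\mathbb EN_t^2\ge\sum_{s=a}^t\mathbb E\zeta_s^2\Big(1-\sum_{r=s}^t\psi(p_r)\Big).$$
By the choice of $a$, this is (5). ∎

*Proof of Theorem 3.1(a).* Apply Lemma A.2 to each coordinate of the process in Lemma A.1, and sum over coordinates and over $t$. By (3) and (4), the resulting lower bound on $\mathcal E$ is exactly the mean excess regret of Algorithm 1 with $\kappa_r=\psi(p_r)$. Fix a value of $U$ that does no worse than this mean. By concavity, its number of plans is at most
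$$1+\lceil c_{T-1}\rceil=\Big\lceil\sum_{r<T}\psi(p_r)\Big\rceil\le\lceil T\psi(p)\rceil.$$

Suppose the controller has horizon $k$. Over any $k$ consecutive positive times, $\sum\kappa_r\ge\sum p_r\ge1$, so the timetable also plans in that window. Moreover $p\ge1/k$, which gives $\psi(p)/p\le2\ln k+2$. ∎

### B.2 Decaying Errors and Sharpness

*Proof of Lemma A.5.* Let $X_t^+$ be zero if a plan is made at time $t$, and $X_t$ otherwise. Its first block is $n_t$. Deleting that block and adding $\mathcal H_1\eta_t$ gives $X_{t+1}$. Since $\eta_t$ is independent of $\mathcal F_t$,
$$\mathbb E\|X_{t+1}\|^2=\mathbb E\|X_t^+\|^2-\mathbb E\|n_t\|^2+v_\infty.$$
Summing proves (6).

By Lemma A.1, $W^{1/2}(u_t+Kx_t)=n_t+b_t$, where $b_t$ is determined at time $s(t)$. For the nominal planner, $b_t=0$.

To bound the gain from other offsets, fix $s$ and condition on $\mathcal F_s$, on the event that a plan is made at $s$. Let $\tau$ be the number of steps for which this plan is used. Put
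$$a_j=\mathbb P(\tau>j),\qquad\mu_j=\mathbb E[n_{s+j};\tau>j],$$
and omit indices with $a_j=0$. An offset $b$ at time $s+j$ changes the expected cost by
$$2\langle b,\mu_j\rangle+a_j\|b\|^2\ge-\|\mu_j\|^2/a_j.$$

For $1\le i\le j$, the event $\{\tau>j-i\}$ is independent of $\eta_{s+j-i}$. So for any unit vector $c$,
$$\mathbb E[c^\top\eta_{s+j-i};\tau>j]=\mathbb E\Big[c^\top\eta_{s+j-i}\Big(\mathbf 1_{\tau>j}-\frac{a_j}{a_{j-i}}\Big);\tau>j-i\Big].$$
By Cauchy–Schwarz, the square of this is at most $a_j(a_{j-i}-a_j)$. Thus
$$\frac{\|\mu_j\|}{\sqrt{a_j}}\le\sum_{i=1}^j\|G_i\|\sqrt{a_{j-i}-a_j}.$$
Since $\sum_{j\ge i}(a_{j-i}-a_j)\le i$, Minkowski's inequality gives $\sum_j\|\mu_j\|^2/a_j\le C_0$. Each plan therefore gains at most $C_0$, and the expected number of plans is $pT$. ∎

*Proof of Theorem 3.2(a).* We first bound every controller. We have
$$\|X_t\|\le Y_t:=\max_{\ell\le t}\Big\|\sum_{j=1}^\ell\mathcal H_j\eta_{t-j}\Big\|.$$
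Doob's inequality gives $\mathbb EY_t^2\le4\|\mathcal H\|_F^2$, so the last term of (6) is bounded.

An $L$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb P(Y>\mathbb EY+Lx)\le e^{-x^2/2}$ for $x\ge0$ (Boucheron et al., 2013, Theorem 5.6). This applies to $Y_t$ with $L=\|\mathcal H\|$. Integrating the tail as in (7) gives, for every $\delta>0$,
$$\mathbb E[Y_t^2;\text{plan at }t]\le2(1+\delta)\|\mathcal H\|^2p_t\ln(e/p_t)+4(1+1/\delta)\|\mathcal H\|_F^2\,p_t.$$
The right side is concave and increasing in $p_t$. Lemma A.5 and Jensen's inequality yield
$$v_\infty-J^*(p)\le(2+o(1))\|\mathcal H\|^2p\ln(1/p).\tag{8}$$

For the reverse bound, fix $\ell$ and a unit vector $c=(c_1,\dots,c_\ell,0,\dots)$, and let $p\ell<1$. At each positive multiple $t$ of $\ell$, compute $Z_t=\sum_jc_j^\top\eta_{t-j}$. Call the nominal planner if $|Z_t|>q(p\ell)$. The rate of this rule tends to $p$.

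At these times $X_t=Z_t\mathcal Hc+X_t'$, where $X_t'$ is independent of $Z_t$. The triggering event is symmetric in $Z_t$, so the cross term vanishes and
$$\mathbb E[\|X_t\|^2;\text{plan at }t]\ge\psi(p\ell)\|\mathcal Hc\|^2.$$
By (6),
$$\limsup_T\mathcal E/T\le v_\infty-\frac{\psi(p\ell)}{\ell}\|\mathcal Hc\|^2.\tag{9}$$
Let $p\to0$, and then take $\|\mathcal Hc\|$ close to $\|\mathcal H\|$. This shows that (8) is asymptotically an equality.

Finally, $v_\infty-J(\kappa)=\sum_ig_i\min\{1,\kappa i\}$ is continuous and nondecreasing, and it is asymptotic to $\kappa\|\mathcal H\|_F^2$ as $\kappa\to0$. Solving for $\kappa$ proves the claim. ∎

*Proof of Theorem 3.1(b).* Take $A=a\in(0,1)$ and $B=Q=R=\Sigma=1$. Then $g_i=g_1a^{2i-2}$ with $g_1>0$, so $\|\mathcal H\|_F^2=v_\infty/(1-a^2)$.

Use the rule above with $\ell=1$, which replans when $|w_{t-1}|>q(p)$. By (9), its long-run excess regret per step is at most $v_\infty(1-\psi(p))$. On the other hand,
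$$J(\kappa)\ge v_\infty\Big(1-\frac{\kappa}{1-a^2}\Big).$$
A matching timetable thus has rate at least $(1-a^2)\psi(p)-o(1)$. Choose $a^2<\delta$.

For horizon $k$, also plan at every multiple of $k$. Each $X_t$ is still $\mathcal H_1\eta_{t-1}$ plus a term independent of $\eta_{t-1}$, so (9) remains valid. The limiting rate is at most $p+1/k$. With $p=(\ln k)/k$ and $a=1/k$, the ratio of rates is at least
$$\frac{(1-a^2)\psi(p)}{p+1/k}=(2-o(1))\ln k.\qquad∎$$

### B.3 Persistent and Growing Errors

*Proof of Lemma A.3.* For $z\in[0,1]$, let
$$V(z,u)=\frac13+\frac4{\pi^2}\sum_{n\ge1}\frac{(-1)^n}{n^2}e^{-n^2\pi^2u/2}\cos(n\pi z),$$
and put $F(x,u)=V(\min\{\|x\|,1\},u)$. At $u=0$ this is the Fourier series of $z^2$, which proves property 1.

For $u>0$ we have $V_u=\frac12V_{zz}$. The derivative $V_z$ is the solution of this heat equation with zero boundary values and initial data $2z$. Let $\mathsf B$ be Brownian motion started at $z$. Optional stopping gives
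$$V_z(z,u)=\mathbb E[2\mathsf B_u;\ \mathsf B\text{ has not left }(0,1)]=2z-2\,\mathbb P(\mathsf B\text{ first exits at }1\text{, by time }u).$$
This is nonincreasing in $u$. By the heat equation, $V_z$ is therefore concave in $z$. It vanishes at both endpoints, so
$$V_z\ge0,\qquad V_z/z\ge V_{zz}.\tag{10}$$
Hence $F(\cdot,u)$ lies between $V(0,u)$ and $V(1,u)$. The series shows that their difference is $\gamma(u)$ and that $V(1,u)$ decreases to $1/3$. This proves property 2.

For property 3, let $\zeta$ have covariance $C$ and trace $g>0$, and first take $u>0$. The function $F$ has a Lipschitz gradient in $x$, because $V_z(1,u)=0$. It is smooth off the unit sphere, which $x+\sqrt s\,\zeta$ avoids almost surely for each $s>0$. Gaussian integration by parts gives, for $0<s<1$,
$$\frac d{ds}\mathbb EF\big(x+\sqrt s\,\zeta,\ u+(1-s)g\big)=\mathbb E\big[\tfrac12\operatorname{tr}(C\nabla^2F)-gF_u\big].$$

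Inside the ball, the Hessian has eigenvalues $V_{zz}$ and $V_z/z$. By (10), the integrand is at least $g(\frac12V_{zz}-V_u)=0$. Outside the ball it equals $-gV_u(1,\cdot)\ge0$. Integrating over $s$ proves property 3. The case $u=0$ follows by continuity. ∎

*Proof of Lemma A.4.* We may assume $f(m)>0$. Put $\theta=3f(m)$, fix $t$, and define
$$\Phi_r=\theta F\big(M_r/\sqrt\theta,\ v(t-r)/\theta\big).$$
We have $\mathbb E\|\zeta_r\|^2=v(t-r+1)-v(t-r)$. Apply property 3 to the increment and property 2 to a possible replan:
$$\mathbb E\Phi_r\ge\mathbb E\Phi_{r-1}-\theta p_r\,\gamma(v(t-r)/\theta).$$
Also $\Phi_t\le\|M_t\|^2$ and $\Phi_0\ge\theta/3-\theta p_0\gamma(v(t)/\theta)$. Summing over $r$ and $t$, and using $v\ge f$, gives
$$\mathcal E/T\ge f(m)(1-3p\Lambda),\qquad\Lambda:=\sum_{\ell\ge0}\gamma(f(\ell)/\theta).\tag{11}$$

To bound $\Lambda$, consider $\Delta(s)=\gamma(s/3)-(1-s)_+$. It vanishes at $0$, is convex on $[0,1]$, is positive on $[1,\infty)$, and has integral zero. So it changes sign once, from negative to positive. Therefore $\int\Delta\,\omega\le0$ for every bounded nonincreasing weight $\omega\ge0$.

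Interpolate $f$ linearly. Where $f>0$, the substitution $s=f(x)/f(m)$ produces such a weight, by convexity. Where $f=0$, the integrand $\Delta(f(x)/f(m))$ is zero. Consequently,
$$\Lambda\le1+\int_0^\infty\gamma(f(x)/\theta)\,dx\le1+\int_0^m\Big(1-\frac{f(x)}{f(m)}\Big)dx=m+\frac12-\frac{m\bar f}{f(m)}.$$
Substitute this and $3p\le1/(m+1)$ into (11):
$$\mathcal E/T\ge\frac{f(m)/2+m\bar f}{m+1}\ge\bar f.$$
The last step uses $\bar f\le f(m)/2$, which follows from convexity and $f(0)=0$. ∎

*Proof of Theorem 3.2(b) and (c).* For $\rho\ge1$, the Jordan form gives
$$G_i=i^{d-1}\rho^i\Big(\sum_j\omega_j^iC_j+O(1/i)\Big).$$
Here $d\ge1$, the finitely many $\omega_j$ are distinct and of modulus one, and the matrices $C_j$ are nonzero.

**The bound for $\rho=1$.** Summation by parts shows that the oscillating cross terms in $\sum_ig_i$ are of lower order. Hence $v(\ell)\sim c\ell^\nu$, with $c>0$ and $\nu=2d-1$. It follows that $J(1/m)\sim cm^\nu/(\nu+1)$.

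Fix $\delta\in(0,1/2)$. For large enough $\ell_0$, the convex function $f(\ell)=(1-\delta)c(\ell-\ell_0)_+^\nu$ lies below $v$. Lemma A.4 with $m=\lceil1/(3p)\rceil-2$ gives
$$J^*(p)\ge(1-\delta-o(1))\frac{c(3p)^{-\nu}}{\nu+1}.$$
For small $p$, the period $\lfloor(1-2\delta)/(3p)\rfloor$ does at least as well. Letting $\delta\to0$ gives $\limsup\Gamma(p)\le3$.

**The integrator.** The following is the discrete-time form of the calculation of Åström & Bernhardsson. Take $A=B=Q=R=\Sigma=1$, so that $g_i=g_1$. Call the nominal planner whenever the deviation from the plan exceeds $\epsilon=p^{-1/2}$.

A cycle lasts until the time $\tau$ at which a standard Gaussian walk $S_n$ leaves $[-\epsilon,\epsilon]$. Put $h=\mathbb E\tau$. Since $\tau$ has exponential tails, optional stopping gives
$$\mathbb ES_\tau^2=h\ge\epsilon^2,\qquad\mathbb ES_\tau^4=6\,\mathbb E\sum_{n<\tau}S_n^2+3h.$$
The fourth powers of all increments in a cycle have expected sum $3h$, which bounds the fourth moment of the last increment. Thus
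$$\sqrt h\le(\mathbb ES_\tau^4)^{1/4}\le\epsilon+(3h)^{1/4}.$$
So $h\sim\epsilon^2$ and $\mathbb ES_\tau^4\sim\epsilon^4$.

By the renewal–reward theorem, the rule has limiting rate at most $p$ and excess regret $(1+o(1))g_1/(6p)$ per step. Since $J(\kappa)\ge g_1(1/(2\kappa)-1)$, we obtain $\Gamma(p)\ge3-o(1)$.

**The bound for $\rho>1$.** A Vandermonde matrix with distinct nodes is invertible. So the sum of $\|\sum_j\omega_j^iC_j\|_F^2$ over any window of a sufficiently large fixed length is bounded away from zero. Hence $v(\ell)=\Theta(\ell^{2d-2}\rho^{2\ell})$.

Let $t\ge\ell$. With probability at least $a_t=(1-\sum_{r=t-\ell+1}^tp_r)_+$, no plan is made at times $t-\ell+1,\dots,t$. On this event, $M_t$ equals $M_{t-\ell}+\sum_{r>t-\ell}\zeta_r$.

Consider a coordinate of the latter vector whose Gaussian part has variance $\sigma^2>0$. By independence, its absolute value has density at most $b=\sqrt{2/(\pi\sigma^2)}$. Its second moment over any event of probability at least $a_t$ is therefore at least
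$$\int_0^{a_t/b}bx^2\,dx=\frac\pi6a_t^3\sigma^2.$$
Sum over coordinates and average over $t$. Jensen's inequality gives
$$J^*(p)\ge\frac\pi6(1-p\ell)_+^3\,v(\ell).\tag{12}$$
This inequality holds for every value of $\rho$.

Take $\ell=\lfloor1/p\rfloor-1$, so that $1-p\ell\ge p$. By the growth of $v$, there is $m=\ell-O(\ln(1/p))$ with
$$J(1/m)\le v(m)\le\frac\pi6p^3v(\ell)\le J^*(p).$$
Thus $\Gamma(p)\le1+O(p\ln(1/p))$. Finally, $J^*(p)\le J(p)$, and $J$ is strictly decreasing wherever it is positive. So $\Gamma(p)\ge1$ for small $p$. ∎

*Proof of Theorem 3.3.* The function $v$ is convex, so Lemma A.4 with $f=v$ gives $\mathcal E\ge TJ(1/m)$. Since $v$ is nondecreasing,
$$\mathcal E(\mathsf{MPC}^m)=\sum_{t<T}v(t\bmod m)\le TJ(1/m).$$
The integrator shows that $3$ cannot be reduced. If $A\Sigma A^\top\succeq\Sigma$, conjugating by $W^{1/2}KA^{i-1}$ and taking traces gives $g_{i+1}\ge g_i$. ∎

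### B.4 Other Error Models

*Proof of Proposition 4.1.* Apart from (7), the proof of Lemma A.2 uses only independence, symmetry and unimodality. Fourth cumulants add and $\beta\ge3$, so $\mathbb ES_r^4\le\beta(\mathbb ES_r^2)^2$. The integral in (7) is the largest second moment of $S_r$ over an event of probability $p_r$. By Cauchy–Schwarz, it is at most $\min\{1,\sqrt{\beta p_r}\}\,\mathbb ES_r^2$. The proof of Theorem 3.1(a) now applies with this concave function in place of $\psi$.

For the example, take $w_t$ independent and distributed as $\sqrt{1+bI}\,Z$, rescaled to variance one. Here $I$ is Bernoulli($p$), independent of $Z$, and $b=\sqrt{(\beta/3-1)/p}$. This law is symmetric and unimodal, with kurtosis at most $3(1+b^2p)=\beta$.

The event $I=1$ carries a share $p(1+b)/(1+pb)\sim pb$ of the variance. The event of probability $p$ on which $|w_t|$ is largest carries at least as much. Trigger on that event, and repeat the proof of Theorem 3.1(b) with $a=p$. Identity (6) and the case $\ell=1$ of (9), with this share in place of $\psi(p)$, need only independence and symmetry. The result is $\Gamma(p)\ge(1-o(1))b$. ∎

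*Proof of Proposition 4.2.* Condition on the whole covariance sequence. By causality, the conditional planning probability $p_r$ depends only on $\Sigma_0,\dots,\Sigma_r$. At time $r$, Algorithm 1 uses only $\kappa_1,\dots,\kappa_r$, so it can be run online with $\kappa_r=\psi(p_r)$. The proof of Theorem 3.1(a), before $U$ is fixed, compares the conditional expected regrets. Taking expectations completes the comparison, and Jensen's inequality bounds the rate by $\psi(p)$. ∎

## C Limitations

The results concern unconstrained linear dynamics, quadratic costs and additive errors that do not depend on the state or action. They use expected regret, and the timetable's planner has the model's exact cost-to-go as its terminal cost. Cached actions are executed open loop, as in AdaReP, so feedback between plans is excluded. For time-varying problems the matching timetable need not be periodic. In Theorem 3.2(b), the constant $3$ is sharp over the class, but we do not determine the limit for each system. AdaReP's reported savings are measured by success rate on nonlinear tasks, and our results do not contradict them.
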